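# Relative-error unateness testing at every sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the complexity of relative-error unateness testing at a small constant distance. The answer covers every sparsity, every number of rounds of adaptivity, and both one-sided and two-sided error.

Suppose the function has $n$ variables and about $N=2^{n-L}$ satisfying assignments. Earlier work gave a $\tilde O(\log N)$ tester and showed that it is nearly optimal when $L=\Omega(n)$. For $1\le L\le n/2$, we show that the adaptive complexity is $\tilde\Theta(n^{2/3}+\sqrt{nL})$, and that the two-sided non-adaptive complexity is $\tilde\Theta(\min\{n^{3/4}L^{1/4},n^{4/5}\}+\sqrt{nL})$. These are the two ends of a tight tradeoff between rounds and queries. We also show that, at every sparsity, one-sided testers with $r+1$ rounds have the same complexity as two-sided testers with $r$ rounds.

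## 1 Introduction

A function $f:\{\pm1\}^n\to\{0,1\}$ is *unate* if it becomes monotone once some of its variables are negated. The problem of testing this property goes back to Goldreich et al. [GGLRS00]. In the standard model, at constant distance, its complexity is $\tilde\Theta(n^{2/3})$ for adaptive testers [CWX17a, CW19] and $\tilde\Theta(n)$ for one-sided non-adaptive testers [CWX17a, BCPRS20].

In the *relative-error* model [CDH+25], the distance from $f$ to $g$ is $|f^{-1}(1)\triangle g^{-1}(1)|/|f^{-1}(1)|$. The tester may query $f$ and may draw uniform samples from $f^{-1}(1)$. For functions with $N$ satisfying assignments, Chen, Palit, Peshawaria, Pires, Servedio and Zhang [CPP+25] gave a one-sided non-adaptive unateness tester of complexity $\tilde O(\log N/\varepsilon)$. For $N\le2^{(1-\Omega(1))n}$ they proved a non-adaptive lower bound of $\tilde\Omega(\log N)$ and an adaptive one of $\tilde\Omega((\log N)^{2/3})$. They asked which exponent is right for adaptive testers, and noted that the methods of [CW19] do not seem to carry over to their model. In the same range of $N$, the adaptive lower bound has since been raised to $(\log N)^{1-c}$, at a distance depending on $c$ [CCCPS25].

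**This work: every sparsity.** These results leave open the range between exponentially small density and constant density. Running [CW19] on a function of density $\mu$ costs $\tilde O(n^{2/3}/\mu^2)$, so no sublinear bound follows from earlier work even at $\mu=n^{-1/6}$. We show that $\tilde O(n^{2/3})$ suffices down to density $2^{-n^{1/3}}$, and no further. After that, the adaptive complexity passes through every power of $\log N$ between $2/3$ and $1$. With limited adaptivity there is an additional transition, caused by the sampling oracle.

### 1.1 Our results

A tester is given $N$ and is promised that $N/100\le|f^{-1}(1)|\le N$. Its complexity is its total number of samples and queries. Following [CG18], an *$r$-round* tester draws its samples and then makes $r+1$ batches of queries, each chosen using everything seen so far. Thus $r=0$ is the non-adaptive model of [CPP+25], and $r=\infty$ is full adaptivity. Put
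$$L=1+\log(2^n/N),\qquad J=\sqrt{nL},$$
$$Q_r=\min\Big\{(n^{2r+1}J)^{\frac1{3r+2}},\ n^{\frac{4r+4}{6r+5}}\Big\},\qquad q_r=\min\{\log N,\ J+Q_r\},$$
with $Q_\infty=n^{2/3}$. Tildes hide fixed powers of $\log\log N$ and $\log(1/\varepsilon)$. No hidden constant depends on $r$.

**Theorem 1 (Upper bounds).** For all $n,N,r,\varepsilon$ there is a two-sided $r$-round relative-error $\varepsilon$-tester for unateness of complexity $\tilde O(q_r/\varepsilon^2)$. There is also a one-sided $(r+1)$-round tester of this complexity.

**Theorem 2 (Lower bounds).** There is a constant $\varepsilon_0>0$ such that, for all $n,N,r$, the following hold for relative-error $\varepsilon_0$-testers of unateness.

1. Every two-sided $r$-round tester has complexity $\tilde\Omega(q_r)$.
2. Every one-sided $(r+1)$-round tester has complexity $\tilde\Omega(q_r)$.
3. Every one-sided non-adaptive tester has complexity $\tilde\Omega(\log N)$.

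The tester of [CPP+25] matches item 3. For $L\le n/2$, the two-sided complexity is as follows.

| Rounds | Dense regime | Plateau | Sparse regime |
|---|---|---|---|
| $0$ | $n^{3/4}L^{1/4}$ | $n^{4/5}$, for $n^{1/5}\le L\le n^{3/5}$ | $\sqrt{nL}$ |
| $1$ | $n^{7/10}L^{1/10}$ | $n^{8/11}$, for $n^{3/11}\le L\le n^{5/11}$ | $\sqrt{nL}$ |
| $\infty$ | $n^{2/3}$ | $n^{2/3}$, up to $L=n^{1/3}$ | $\sqrt{nL}$ |

### 1.2 Discussion

The plateau is specific to the relative-error model. A sparser unate function can have more influential variables, and these obstruct the search for a violation. But once a variable is influential enough, its bias is visible in the samples, and the tester can set it aside before making any query. So the bias vector of [CPP+25], introduced for very sparse functions, also governs the complexity of much denser ones.

We do not determine the optimal dependence on $\varepsilon$, and our testers need an estimate of $N$.

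## 2 Techniques

### 2.1 Upper bounds

Our basic step computes the bias vector of $f$ inside a random subcube. A significant bias reveals the orientation of a variable, and we reject on seeing both orientations. A large subcube examines many variables at once, but it is useful only if few of them matter there.

We first discard the variables whose bias shows in the samples. Each round then prunes more variables from a random set. Pruning is due to [CW19], who use binary search. We prune according to a Fourier quantity that is monotone in the set. This lets us compare the real process with an ideal one that ignores any given variable.

The analysis uses the isoperimetric inequality and the persistence idea of [KMS18], together with scores in the style of [CWX17b]. As in [CW19], variables of high influence are treated separately. We handle them in two batches.

### 2.2 Lower bounds

For the bound $\tilde\Omega(J)$ we hide a single non-unate variable, as in [CCCPS25]. In place of their tree of terms and clauses, we use one level of random *threshold* terms. As with the two-layer functions of [CDH+25], most of the volume of such a term lies on one layer. On that layer, moves in both directions are restricted.

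For the bound $\tilde\Omega(Q_r)$ we start from the random-DNF multiplexer with hidden control variables [Tal96, BB16, CWX17a]. We give the control variables $r+1$ geometrically decreasing weights, so that each batch can uncover only one more weight class. A sequence of threshold "guards", each hiding the next in the spirit of [KUW88], keeps the tester away from unusually sensitive points. The main step relabels variables to show that the tester knows little about most of them.

## 3 Preliminaries

### 3.1 Notation

We assume that $n$ and $N$ are large, and put $\ell=\lceil\log^2n\rceil$. "W.o.p." means with probability $1-n^{-\omega(1)}$. A *$p$-subset* of a set keeps each element independently with probability $p$. We write $x\triangle y$ for the set of coordinates where $x$ and $y$ differ, and $x^{(i)}$ for $x$ with coordinate $i$ flipped.

Let $N_f=|f^{-1}(1)|$. Let $\mathsf{Edge}_i^b$ be the set of bichromatic edges in direction $i$ whose satisfying endpoint has $x_i=b$. Put $I_i^b=|\mathsf{Edge}_i^b|/N_f$ and $I_i=I_i^++I_i^-$. The *bias* of $i$ is $\beta_i=\mathbb E_{z\sim f^{-1}(1)}[z_i]=I_i^+-I_i^-$.

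### 3.2 Influence and isoperimetry

Jensen's inequality gives $\exp(t\sum_i|\beta_i|)\le(2^n/N_f)e^{t^2n/2}$ for all $t>0$, and $\ln(2^n/N_f)\le5L$. Hence
$$\sum_i|\beta_i|\le4J,\qquad I_i=|\beta_i|+2\min_bI_i^b.\tag{1}$$

Let $C(x,S)$ be the subcube of points agreeing with $x$ outside $S$. Define
$$\mathrm{ns}(x,S)=\Pr_{y\sim C(x,S)}[f(y)\ne f(x)],\qquad \mathrm{NS}(S)=\frac1{N_f}\sum_x\mathrm{ns}(x,S).$$
Let $\mathbf F$ be a random set with $\Pr[\mathbf F=F]$ proportional to $\hat f(F)^2$. Parseval's identity gives
$$\mathrm{NS}(S)=2\Pr[\mathbf F\cap S\neq\emptyset],\qquad \Pr[i\in\mathbf F]=I_i/2.\tag{2}$$

**Theorem 3** ([KMS18], in the form of [PRW22, Theorem 2.9]). Suppose $g$ differs from every monotone function on at least $D$ points. Assign each decreasing edge of $g$ to one of its endpoints, and let $\deg(x)$ count the edges assigned to $x$. Then $\sum_x\sqrt{\deg(x)}=\Omega(D)$.

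### 3.3 Parameters

The known-$N$ tester of [CPP+25] uses $N$ only as an upper bound on $N_f$. It therefore proves Theorem 1 when $L>n/10^4$ or $\varepsilon<1/n$. Also, $Q_r=\Theta(n^{2/3})$ for $r\ge\frac12\log n$. So in Sections 4 and 5 we assume $L\le n/10^4$, $\varepsilon\ge1/n$ and $r\le\log n$.

Set
$$Q=Q_r,\quad J'=\min\{J,n/\sqrt Q\},\quad G=Q^2/n,\quad\kappa=\varepsilon^2/\ell^3,\quad H=\lceil\ell^3(J+Q)/\kappa\rceil.$$
Then $n^{2/3}\le Q\le n^{4/5}$ and $J'\ge\sqrt n$. Checking the two cases in the definition of $Q_r$ gives
$$Q^{3r+2}=n^{2r+1}J',\qquad\text{equivalently}\qquad G^{r+1}=J'(n/Q)^r.\tag{3}$$

A *scale* is a number $\delta\in\{1,\frac12,\dots,2^{-\lceil\log n\rceil}\}$. The tester will compute a set $V\subseteq[n]$, and the main case is
$$\sum_iI_i\le6J,\qquad\sum_{i\in V}I_i\le6J'.\tag{4}$$

## 4 Useful subroutines

### 4.1 Probe

**Probe$(z,S,k)$** queries $K=k\ell^2$ uniform points of $C(z,S)$. Suppose $h$ of them satisfy $f$. For each $i\in S$, it *reports* $(i,b)$ if the sum of $by_i$ over these $h$ points exceeds $\sqrt{h\ell}$. A *simple probe on $S$* is Probe$(z,S,16)$ for a fresh sample $z$.

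Let $d$ be the density of $f$ in the subcube, and let $\beta$ be the mean of $y_i$ over its satisfying points. Put $\gamma_i=d\beta^2$, or $\gamma_i=0$ if $i\notin S$.

**Lemma 4.**

1. W.o.p., $(i,b)$ is reported only if at least a $1/K$ fraction of the subcube consists of satisfying endpoints of edges in $\mathsf{Edge}_i^b$.
2. If $\gamma_i\ge1/k$, then w.o.p. $(i,\operatorname{sign}\beta)$ is reported.
3. If $z$ is a fresh sample, then $i$ is reported with probability at most $2KI_i+n^{-\omega(1)}$.

*Proof.* (1) If the fraction is smaller, w.o.p. at most $\ell/2$ such endpoints are drawn. The other satisfying points have $\mathbb E[by_i]\le0$, so by Hoeffding's inequality they contribute at most $\frac12\sqrt{h\ell}$ w.o.p. A report requires $h>\ell$, and then the total is at most $\sqrt{h\ell}$.

(2) W.o.p. $h\ge Kd/2\ge\ell^2/(2\beta^2)$, so $h|\beta|\ge2\sqrt{h\ell}$. Apply Hoeffding's inequality.

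(3) Each query equals any given point with probability at most $1/N_f$. So with probability at least $1-2KI_i$, no query lies on a bichromatic edge in direction $i$. Condition on all coordinates of the queries other than $i$. On this event the answers are fixed and the $y_i$ are independent uniform signs, so w.o.p. there is no report. ∎

A subcube $C(z,S)$ *displays* $(i,b)$ if $i\in S$ and $f$ agrees with $\mathbf 1[y_i=b]$ on more than $3/4$ of it. A subcube displays at most one pair. If it displays $(i,b)$, then $bd\beta>1/4$, so Probe$(z,S,16)$ reports $(i,b)$ w.o.p.

For $W\not\ni i$, an edge in direction $i$ is *$W$-stable* if both endpoints have $\mathrm{ns}(\cdot,W)\le1/20$.

**Lemma 5.** Let $i\in S\subseteq W\cup\{i\}$. If $wN_f$ edges of $\mathsf{Edge}_i^b$ are $W$-stable, then the subcube of a simple probe on $S$ displays $(i,b)$ with probability at least $w/4$.

*Proof.* Let $C$ be a subcube with free coordinates $W\cup\{i\}$ that contains such an edge. It contains at most $|C|/2$ of them. On $C$, the function $f$ is $1/20$-close to $\mathbf 1[y_i=b]$. By Markov's inequality, at least $4/5$ of the $S$-subcubes of $C$ display $(i,b)$, and each of these has density above $1/4$. Together they contain at least $|C|/5$ satisfying points. Sum over $C$. ∎

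### 4.2 Prune

**Scan$(S)$** does the following in one batch. For all powers of two $u\le4n$ and $k\le2Q\ell$, it runs Probe$(z,S',k)$ a total of $\lceil Q\ell^2/k\rceil$ times, each time with a fresh sample $z$ and a fresh $(1/u)$-subset $S'$ of $S$. This costs $O(Q\ell^5)$.

**Prune$(S_0)$** takes $r$ batches. For $t=1,\dots,r$, it obtains $S_t$ by deleting from $S_{t-1}$ the variables reported by Scan$(S_{t-1})$.

For $i\in S$, with the convention $0/0=0$, define
$$\phi_i(S)=\mathbb E\frac{\mathbf 1[i\in\mathbf F]}{|\mathbf F\cap S|},\qquad \mathrm{keep}(S)=\{i\in S:\phi_i(S)<2/Q\}.$$

**Lemma 6.** W.o.p., $S_r\subseteq\mathrm{keep}^r(S_0\setminus\{i\})\cup\{i\}$ for every $i$. If $i\in S_0$ and $I_i\le1/H$, then $i\in S_r$ with probability $1-o(1)$.

*Proof.* We first show that w.o.p. Scan$(S)$ reports every $j$ with $\phi_j(S)\ge1/Q$. A sample selects a subcube with probability proportional to its density $d$, and $d\beta$ is a Fourier coefficient of the restriction of $f$ to that subcube. So for fixed $S'$, Parseval's identity gives $\mathbb E\gamma_j=\Pr[\mathbf F\cap S'=\{j\}]$.

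If $j\in F$, $|F\cap S|=a$ and $2a\le u<4a$, then $F\cap S'=\{j\}$ with probability at least $1/(8a)$. Summing over $u$, we find some $u$ with $\mathbb E\gamma_j\ge2/(Q\ell)$. Values below $1/(Q\ell)$ contribute at most half of this, so
$$\sum_k\frac1k\Pr[\gamma_j\ge1/k]\ge\frac1{2Q\ell}.$$
The probes are independent, and in expectation at least $\ell/2$ of them have $\gamma_j\ge1/k$. By Lemma 4(2), $j$ is reported w.o.p.

Now suppose $S_t\subseteq W\cup\{i\}$ with $i\notin W$. Any $j\in(S_t\cap W)\setminus\mathrm{keep}(W)$ has
$$\phi_j(S_t)\ge\phi_j(W\cup\{i\})\ge\phi_j(W)/2\ge1/Q,$$
and is therefore deleted. The first claim follows by induction. By Lemma 4(3), the failure probability in the second claim is $O(rQ\ell^5/H)+n^{-\omega(1)}=o(1)$. ∎

For each scale $\delta$ we use three distributions on sets:

- $\mathcal U_\delta$ is a $(\delta/J)$-subset of $[n]$.
- $\mathcal V_\delta$ is a $(\delta/J')$-subset of $V$.
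- $\mathcal P_\delta$ is $\mathrm{keep}^r$ applied to a $(\delta/G)$-subset of $V$.

**Lemma 7.** Under (4), each of these distributions has $\mathbb E[\mathrm{NS}(W)]\le6\delta$.

*Proof.* For the first two, this follows from (2). For the third, let $S$ be a $p$-subset of $V$ with $p=\delta/G$, and put $X_t=|\mathbf F\cap\mathrm{keep}^t(S)|$. Then $\mathbb EX_0\le3pJ'$, and
$$\mathbb E\frac{X_t}{X_{t-1}}=\mathbb E\sum_{j\in\mathrm{keep}^t(S)}\phi_j(\mathrm{keep}^{t-1}(S))\le\frac{2pn}Q.$$
Write $X_r=X_0\prod_t(X_t/X_{t-1})$. Hölder's inequality and (3) give
$$\Pr[X_r\ge1]\le\mathbb E X_r^{1/(r+1)}\le3p\big(J'(n/Q)^r\big)^{1/(r+1)}=3\delta.\qquad∎$$

Call $x$ *calm* for a distribution if $\mathbb E_W[\mathrm{ns}(x,W)]\le10^{-5}$.

**Observation 8.** Suppose both endpoints of an edge in direction $i$ are calm for one of these distributions. Draw $W$ from it, leaving $i$ out of the underlying random subset. Then the edge is $W$-stable with probability at least $0.999$.

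Indeed, leaving out $i$ amounts to conditioning on an event of probability at least $1/2$, and Markov's inequality applies.

### 4.3 Sweep

**Sweep$(S)$** takes two batches.

1. For each scale $\delta$, repeat the following $\ell H$ times. Draw a sample $z$. If $\delta=1$, *select* $z$. Otherwise draw $W\sim\mathcal V_{2\delta}$ and $y\sim C(z,W)$, and select both $z$ and $y$ if $f(y)=0$.
2. For each $x$ selected at scale $\delta$, assign the elements of $S$ independently and uniformly to $1/\delta$ groups. Run Probe$(x,S',16)$ on each group $S'$.

Step 2 is skipped if it would take more than $\ell^5H$ queries.

**Lemma 9.** Assume (4). Then step 2 is skipped with probability $o(1)$. Disregarding this possibility, if $S\sim\mathcal V_1$ is conditioned on $i\in S$ and $I_i^b\ge1/(2H)$, then $(i,b)$ is reported with probability at least $0.998$.

*Proof.* By Lemma 7, a repetition at scale $\delta$ selects $O(\delta)$ points in expectation. So the expected cost of step 2 is $O(\ell^4H)$, and Markov's inequality gives the first claim.

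For $e\in\mathsf{Edge}_i^b$, let $\delta(e)$ be the largest scale $\delta$ at which both endpoints are calm for $\mathcal V_\delta$. It exists because at the smallest scale the random set is empty with probability $1-o(1)$.

If $\delta(e)<1$, some endpoint $x$ is not calm for $\mathcal V_{2\delta(e)}$. A repetition at scale $\delta(e)$ selects $x$ with probability $\mathbb E_W[\mathrm{ns}(x,W)]/N_f=\Omega(1/N_f)$. This holds for either value of $f(x)$, because resampling $W$ is a symmetric operation. If $\delta(e)=1$, the satisfying endpoint is selected with probability $1/N_f$.

Summing over edges and repetitions gives $\Omega(\ell)$ such selections in expectation, and each repetition contributes at most two. So w.o.p. an endpoint of some edge $e$ is selected at scale $\delta(e)$. The selection is independent of $S$. The group containing $i$ is $W\cup\{i\}$, where $W\sim\mathcal V_{\delta(e)}$ with $i$ left out. By Observation 8, its subcube displays $(i,b)$ with probability at least $0.999$. ∎

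## 5 The tester: proof of Theorem 1

> **Unateness-Tester**
>
> **Phase 0.** Draw $\lceil\ell Q\rceil$ samples. Report each variable whose empirical mean exceeds $1.5/\sqrt Q$ in absolute value, with the sign of that mean. Let $V$ be the set of other variables.
>
> **Phase 1.** For each power of two $m\in[\sqrt n/\ell,n]$, choose $\lceil\ell n/m\rceil$ random variables $i$. For each of them, query $z^{(i)}$ for $\lceil m\ell^2/\sqrt n\rceil$ samples $z$. Report $(i,z_i)$ whenever $f(z^{(i)})=0$.
>
> **Phase 2.** For each scale $\delta$, run $H$ simple probes on fresh sets from $\mathcal U_\delta$.
>
> **Phase 3.** For each power of two $u\le2\ell J'$, repeat the following $u$ times. Draw $S\sim\mathcal V_1$, and for each scale $\delta$ run $\lceil2H/u\rceil$ simple probes on fresh $\delta$-subsets of $S$. If $r\ge1$ and $u=1$, also run Sweep$(S)$.
>
> **Phase 4** (only if $r\ge1$). For each scale $\delta$, run Prune on a $(\delta/G)$-subset $S_0$ of $V$. Then run $2H$ simple probes on $S_r$.
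>
> Reject if some variable was reported with both signs, and accept otherwise.

Phase 1 is the edge tester of [BCPRS20]. Phases 1–4 run in parallel, so there are at most $r+1$ batches. The complexity is $\tilde O(H)=\tilde O((J+Q)/\varepsilon^2)$.

### 5.1 Completeness and one-sided error

W.o.p. every estimate in Phase 0 has error at most $0.5/\sqrt Q$. A pair $(i,b)$ reported there then has $I_i^b\ge1/\sqrt Q$. Together with Lemma 4(1), this shows that w.o.p. $\mathsf{Edge}_i^b\ne\emptyset$ for every reported pair. So a unate function is accepted w.o.p.

For one-sided error, choose one variable reported with both signs and confirm both reports in one more batch, as in the ConfirmDirection step of [CPP+25].

- For a report from Phase 0, test the $i$-edges at $\ell\sqrt Q$ samples.
- For a report from a probe, test $K\ell=\tilde O(Q)$ random $i$-edges of its subcube.
- A report from Phase 1 already comes with an edge.

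W.o.p. this finds edges of both signs. We reject only if it does.

### 5.2 Soundness

Let $f$ be $\varepsilon$-far from unate in relative distance. Fix an accurate outcome of Phase 0, so that $\sum_{i\in V}|\beta_i|\le4J'$.

If (4) fails, then (1) gives $\sum_i\min_bI_i^b\ge\sqrt n$. Sorting these terms, we find a power of two $m$ such that $m$ variables have $\min_bI_i^b\ge\sqrt n/(m\ell)$. Necessarily $m\ge\sqrt n/\ell$, so Phase 1 finds both signs of one of them w.o.p. From now on we assume (4).

The *rank* of a point is the largest scale $\delta$ such that the point is calm for all three distributions at every scale up to $\delta$. Every point is calm at the smallest scale. The rank of an edge is the smaller rank of its endpoints. Call $i$ *fixed* if $i\notin V$, *light* if $i\in V$ and $I_i\le1/H$, and *heavy* otherwise.

**Lemma 10.** There are scales $\delta^+,\delta^-$ and a set $\mathcal I$ of $m\ge1$ variables, all fixed, all light or all heavy, with the following property. For each $i\in\mathcal I$ and each $b$, at least $\kappa N_f/(m\delta^b)$ edges of $\mathsf{Edge}_i^b$ have rank $\delta^b$.

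We prove the lemma in Section 5.3. We also use a counting fact, which follows from the Chernoff and Markov inequalities:

$(\dagger)$ Suppose the number of candidates is binomial with mean $M\ge\ell$, and each candidate is bad with conditional probability at most $0.01$. Then with probability at least $0.9$, at least $M/2$ candidates are good.

Say that a set $S$ drawn in Phase 3 *serves* $i\in S\cap\mathcal I$ if, for both $b$, a probe at scale $\delta^b$ displays $(i,b)$ with probability at least $\kappa/(8m)$. Condition on $i\in S$. By Observation 8 and Markov's inequality, with probability at least $0.996$ over $S$, the following holds for both $b$: in expectation over a $\delta^b$-subset $W$ of $S\setminus\{i\}$, at least half the edges in Lemma 10 are $W$-stable. The probe includes $i$ with probability $\delta^b$, so Lemma 5 then shows that $S$ serves $i$.

**Case 1: $\mathcal I$ is fixed.** Phase 0 reported at least half of $\mathcal I$ with a common sign $-b$. By Observation 8 and Lemma 5, a Phase 2 probe at scale $\delta^b$ displays any given $(i,b)$, $i\in\mathcal I$, with probability at least $\kappa/(8mJ)$. These events are disjoint. So each such probe causes rejection with probability $\Omega(\kappa/J)$, and $H$ probes suffice.

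**Case 2: $\mathcal I\subseteq V$ and $m\le\ell J'$.** Take $u\in[\ell J'/m,2\ell J'/m]$. By $(\dagger)$, one of the $u$ sets serves some $i$. That set receives at least $\ell^2m/\kappa$ probes per scale, so w.o.p. both signs of $i$ are reported.

**Case 3: $\mathcal I\subseteq V$, $m>\ell J'$ and $r=0$.** By $(\dagger)$, the set drawn for $u=1$ serves at least $m/(2J')$ variables. At each scale, consider only the first $\mathrm{Poisson}(H)$ probes; w.o.p. there are that many. A subcube displays at most one pair, so different pairs are now displayed independently. The expected number of variables displayed with both signs is
$$\Omega\Big(\frac m{J'}\min\{1,H\kappa/m\}^2\Big)=\omega(1),$$
because $H\kappa\ge\ell^3Q$ and $Q^2=nJ'$. By independence, such a variable exists with probability $1-o(1)$.

**Case 4: $\mathcal I$ is heavy, $m>\ell J'$ and $r\ge1$.** By Lemma 9 and $(\dagger)$, at least $m/(2J')$ variables are both served by the set for $u=1$ and reported by Sweep. As in Case 1, each probe at a suitable scale displays an opposite sign with probability $\Omega(\kappa/J')$.

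**Case 5: $\mathcal I$ is light and $r\ge1$.** Consider Phase 4 at scale $\delta=\min_b\delta^b$. Lightness gives $\kappa/(m\delta)\le1/H$. Hence $|S_0\cap\mathcal I|$ has mean $m\delta/G\ge\kappa H/G\ge\ell$.

Call $i\in S_0\cap\mathcal I$ good if $i\in S_r$ and, for both $b$, at least half its edges from Lemma 10 are $\mathrm{keep}^r(S_0\setminus\{i\})$-stable. By Lemma 6, Observation 8 and $(\dagger)$, at least $m\delta/(2G)$ variables are good.

By Lemmas 5 and 6, a probe on $S_r$ displays the two signs of a good variable with probabilities at least $\kappa/(8m\delta)$ and $\kappa/(8m)$. Both of these numbers are at most $1/H$. With Poisson sampling as in Case 3, the expected number of variables displayed with both signs is
$$\Omega\Big(\frac{m\delta}G\cdot\frac{H^2\kappa^2}{m^2\delta}\Big)=\Omega\Big(\frac{H^2\kappa^2}{Q^2}\Big)=\omega(1).$$

In every case the tester rejects with probability at least $0.9-o(1)$. ∎

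### 5.3 Proof of Lemma 10

Let $w_i^b(\delta)N_f$ be the number of edges of rank $\delta$ in $\mathsf{Edge}_i^b$. Put $s_i=\min_b\max_\delta\delta w_i^b(\delta)$, and let $b_i$ attain the minimum. After negating some variables, $\bigcup_i\mathsf{Edge}_i^{b_i}$ is the set of decreasing edges of $f$. Assign each of these edges to its endpoint of smaller rank, breaking ties toward the satisfying endpoint.

By Lemma 7 and Markov's inequality, only $O(\delta N_f)$ points have a given rank $\delta<1$. At most $N_f$ points of rank $1$ receive an edge. The points of rank $\delta$ receive at most $N_f\sum_is_i/\delta$ edges in total. Theorem 3 and Cauchy–Schwarz therefore give
$$\varepsilon N_f=O\Big(N_f\log n\,\sqrt{\textstyle\sum_is_i}\Big).$$

Classify the variables by type and by the two maximizing scales. There are $O(\log^2n)$ classes, so one has $\sum s_i=\Omega(\varepsilon^2/\log^4n)$. For some $m$, the $m$-th largest $s_i$ in this class is $\Omega(\varepsilon^2/(m\log^5n))$, which is at least $\kappa/m$. Let $\mathcal I$ consist of the top $m$ variables. ∎

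## 6 Lower bounds

We prove two propositions, both at relative distance $1/100$. Throughout, $\mu=2^{-L}=N/2^{n+1}$.

**Proposition 11.** If $n^{1/3}\le L\le n/10^4$, every two-sided adaptive tester has complexity $\tilde\Omega(J)$.

**Proposition 12.** Let $L\le n^{1/3}$ and $r\le\log n$. Two-sided $r$-round testers and one-sided $(r+1)$-round testers have complexity $\tilde\Omega(Q_r)$. One-sided non-adaptive testers have complexity $\tilde\Omega(n)$.

### 6.1 Proof of Theorem 2 assuming Propositions 11 and 12

Taking the conjunction of a function with new variables preserves its number of satisfying assignments and its relative distance from unateness. So a lower bound for $d\le n$ variables also holds for $n$ variables, with the same $N$. Write $L(d)=1+d-\log N$.

Item 3 follows by taking $d=\lceil\log N\rceil$. If $L>n/10^4$, apply Proposition 11 with the largest $d$ such that $L(d)\le d/10^4$. This gives $\tilde\Omega(\log N)$, and hence items 1 and 2.

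Now suppose $L\le n/10^4$. Either Proposition 11 gives $\tilde\Omega(J)$, or $J\le n^{2/3}\le Q_r$. It remains to obtain $\tilde\Omega(Q_r)$.

For $r\le\frac12\log n$, apply Proposition 12 with the largest $d\le n$ such that $L(d)\le d^{1/3}$. If $d<n$, then $Q_r=\Theta(n^{(4r+4)/(6r+5)})$ in both dimensions.

For larger $r$, we use [CWX17a, Theorem 2]: standard-model adaptive testing of $d$-variable functions at some constant distance needs $\Omega(d^{2/3}/\log^3d)$ queries. Take $d=\lfloor\log N\rfloor-1$ and form the disjunction of the input with one new variable. The result satisfies the promise, and a sample can be simulated with $O(1)$ expected queries. ∎

### 6.2 Threshold terms: proof of Proposition 11

**The distributions.** Let $w$ be the largest multiple of $4$ that is at most $J/10$. Put $v=\Pr[\mathrm{Bin}(w,\frac12)\ge3w/4]\le e^{-w/8}$ and $M=\lfloor\mu/v\rfloor=e^{\Omega(L)}$. Draw independent uniform sets $R_1,\dots,R_M\subseteq[n]$ of size $w$, and a uniform $i^*\in[n]$.

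A point $x$ *reaches* $u$ if at least $3w/4$ of its coordinates in $R_u$ equal $1$. It does so *tightly* if exactly $3w/4$ do. It is *high* if $\sum_ix_i>2J$. Define $f$ as follows.

- If $x$ is not high and reaches no index, then $f(x)=0$.
- If $x$ is not high, reaches exactly one index $u$, and reaches it tightly, then $x$ belongs to the *cell* $(u,x_{R_u})$ and $f(x)$ is a random label.
- Otherwise $f(x)=1$.

In $\mathcal D_{\rm yes}$ each cell has an independent uniform label. Comparable points cannot lie in different cells, and $f$ is monotone. In $\mathcal D_{\rm no}$ each cell has two independent labels, one for each value of $x_{i^*}$.

**Density and distance.** We have $v\ge e^{-w\,\mathrm{KL}(3/4\|1/2)}/(w+1)$. By the Chernoff bound for sampling without replacement, a fixed point that is not high reaches $u$ with probability at most
$$e^{-w\,\mathrm{KL}(3/4\,\|\,1/2+J/n)}\le nv\,e^{wJ/n}\le nv\,e^{L/10}.$$
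So it reaches some index with probability $n^{-\omega(1)}$.

A *proposal* is a uniform index $u$ together with a uniform point reaching $u$. W.o.p. this point is not high and reaches no other index. High points have measure at most $e^{-2L}$. Therefore, w.o.p. over $f$, keeping the proposals that satisfy $f$ simulates sampling up to error $n^{-\omega(1)}$.

At least $2/3$ of the points reaching $u$ reach it tightly. Given $i^*$, the sets and labels of different indices are independent, so averages over $u$ concentrate. Thus w.o.p. $\mu2^n/3\le N_f\le(1+o(1))\mu2^n$.

In $\mathcal D_{\rm no}$, if $i^*\notin R_u$, the tight points of $u$ pair up into edges in direction $i^*$. Each such edge receives each orientation with probability $1/4$. So w.o.p. both $\mathsf{Edge}_{i^*}^+$ and $\mathsf{Edge}_{i^*}^-$ contain at least $\mu2^n/13$ edges, and $f$ is $1/14$-far from unate.

**Indistinguishability.** Let $q=J/\ell$. Give a deterministic algorithm $q$ proposals and $q$ further queries, and count the proposals as queries too. W.o.p. their indices are distinct, and no query that is not high reaches any other index. We may therefore delete all other indices.

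For each proposal $z_u$, reveal the number $t_u$ of its ones in $R_u$. W.o.p. $t_u\le4w/5$. Given this information, the $R_u$ are independent. Each consists of $t_u$ uniform coordinates where $z_u$ is $1$ and $w-t_u$ uniform coordinates where it is $-1$. So $R_u$ avoids any fixed set $D$ with probability at most $e^{-w|D|/(5n)}$.

For each query in a cell, also reveal its index and the first query in that cell. There are $n^{O(q)}$ possible transcripts. Each determines sets $D_u$, consisting of the coordinates on which two queries in a common cell of index $u$ differ. A transcript can occur only if $D_u\cap R_u=\emptyset$ for all $u$. Hence
$$\Pr\Big[\sum_u|D_u|>n/10\Big]\le n^{O(q)}e^{-w/50}=o(1).$$

In $\mathcal D_{\rm yes}$ the transcript is independent of $i^*$, so $i^*\in\bigcup_uD_u$ with probability at most $1/10+o(1)$. By drawing labels when they are first needed, we can couple the yes and no executions to agree until this happens. ∎

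### 6.3 The distributions for Proposition 12

Let $Q$ and $J'$ be as in Section 3.3, and put
$$\sigma=n^2/Q^2\le Q,\qquad\vartheta_j=\frac{J'}{n\ell^3}\Big(\frac\sigma Q\Big)^j\quad(0\le j\le r).$$
By (3),
$$1/\vartheta_r=\ell^3\sigma,\qquad\vartheta_0^2\le\ell^{-6}\min\{L/n,\,1/Q\}.\tag{5}$$

**Labels.** Independently, each variable is an *action* variable with probability $1/4$. Otherwise it is a *control* variable, with a uniform *level* $j\in\{0,\dots,r\}$, a uniform *block* in $\{0,\dots,r\}$, and a uniform sign $a_i$. Its weight is $\theta_i=\vartheta_j$. Write $\pi$ for this labeling and $A$ for the set of action variables. W.o.p. $n/5\le|A|\le n/3$ and $\sum_i\theta_i\ge\sqrt n/\ell^4$. Since $L\le n^{1/3}$, this gives
$$\xi:=\mu^{-1}\prod_i(1-\theta_i/3)=e^{-n^{\Omega(1)}}.$$

**Terms.** A point $x$ satisfies a set $T$ of control variables if $x_i=a_i$ for all $i\in T$. Independently for each $T$, we include a Poisson number of copies of $T$ as *terms*, with mean
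$$\nu(T)=\mu\prod_{i\in T}2\theta_i\prod_{i\notin T\cup A}(1-\theta_i).$$
Let $\nu[x]=\mu\prod_i(1+\theta_ia_ix_i)$ be the mass of the sets satisfied by $x$. Let $\nu[x,y]$ be the mass of those satisfied by both $x$ and $y$.

**Tags.** Each term gets an independent uniform tag $(k,s)\in[n]\times\{\pm1\}$. Its *output* at $x$ is $\mathbf 1[x_k=s]$ if $k\in A$, and is the constant $\mathbf 1[s=1]$ otherwise. This defines $\mathcal D_{\rm no}$. In $\mathcal D_{\rm yes}$ we also draw a uniform sign $a_k$ for each $k\in A$, and replace $s$ by $a_k$ whenever $k\in A$.

**Guards.** Let $\eta=L/(2(r+1)^2)$ and $g_t(x)=\sum_{i\in\text{block }t}\theta_ia_ix_i$. Guard $t$ *fires* at $x$ if $g_t(x)>(t+1)\eta$. If no guard fires, then $\nu[x]\le\mu e^{L/2}\le1$.

**The function.** Set $f(x)=1$ if a guard fires or $x$ satisfies at least two terms. Otherwise $f(x)$ is the output of the unique satisfied term, or $0$ if there is none. Every yes-function is unate with orientation $a$.

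**Lemma 13.** W.o.p., $\mu2^n/9\le N_f\le1.1\mu2^n$, and a no-function is $1/100$-far from unate.

*Proof.* We have $\sum_i\theta_i^2\le L/\ell^6$ and $\eta\ge L/(3\ell)$. By Hoeffding's inequality, guards fire on a set of uniform measure $\mu n^{-\omega(1)}$. They also fire with probability $n^{-\omega(1)}$ under the product distribution with density $\nu[x]/\mu$.

Let $W=\sum_{\text{terms}}2^{-|T|}$. It has mean $\mu$ and variance $\mathbb E\sum_{\text{terms}}4^{-|T|}\le\mu^2\xi$. This gives the upper bound on $N_f$.

Let $X_{k,s}$ be the set of points where no guard fires and exactly one term is satisfied, that term having original tag $(k,s)$. Its expected measure is at least $(1-o(1))\mu/(2en)$. The indicators of $x\in X_{k,s}$ and $y\in X_{k,s}$ become independent if we delete the terms satisfied by both points. So their covariance is $O(\nu[x,y])$, which averages to $O(\mu^2\xi)$. By Chebyshev's inequality, w.o.p. every $X_{k,s}$ has measure at least $\mu/(6n)$.

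The sets $X_{k,1}$ with $k\notin A$ give the lower bound on $N_f$. In a no-function, each $X_{k,s}$ with $k\in A$ is a union of edges of $\mathsf{Edge}_k^s$, and all these edges are disjoint. So at least $|A|\mu2^n/(12n)\ge\mu2^n/60$ values must change to make $f$ unate. ∎

**Simulating samples.** A *proposal* chooses a term with probability $2^{-|T|}/W$, and a uniform point $z$ satisfying it. Evaluate $f(z)$ without the guards. If the value is $1$, accept $z$ with probability one over the number of terms it satisfies. By the preceding proof, w.o.p. the acceptance rate is at least $1/10$, and accepted points are $n^{-\omega(1)}$-close in distribution to true samples.

We replace $m\le n$ proposals by $m$ additional *planted* terms. These are drawn independently with probabilities $2^{-|T|}\nu(T)/\mu$, and each comes with a tag and a uniform satisfying point. By the Mecke formula [LP17], the planted experiment has density $(W/\mu)^m\,\mathbf 1[\text{the chosen terms are distinct}]$ with respect to the original one. The bound $\mathbb E\sum4^{-|T|}\le\mu^2\xi$ shows that this density is $1\pm n^{-\omega(1)}$ w.o.p. So we may work with the planted experiment.

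### 6.4 A stronger oracle

Let $q=Q/\ell^8$. Fix a deterministic algorithm that receives $q/2$ planted points and makes at most $q/2$ queries, in batches $0,\dots,r$. It suffices to show that it cannot distinguish the two distributions.

Once batch $t$ is submitted, the oracle reveals the variables of block $t$ and their labels. A query in this batch is *live* if none of the guards $0,\dots,t$ fires. Other queries have value $1$.

The oracle keeps a list of *seen* terms, initially the planted ones. It names these terms without revealing their variables. For each live query $y$ in turn, it goes through the list and says whether $y$ satisfies each term, stopping at the second satisfied one. If it does not stop, we call $y$ *exploring*, and all unseen terms satisfied by $y$ join the list in random order. The planted points are processed first, as live queries with no early stopping.

For a seen term $u$, let $P_u$ be the list of points known to satisfy it. A planted term starts with its own point. Let $x_u$ be the first point of $P_u$, and let $D_u$ be the set of coordinates on which $P_u$ is not constant. The oracle reveals the output of $u$ on $P_u$. If the tag variable $k_u$ lies in $A\cap D_u$, it is revealed too. As in [CWX17a], we then call $u$ and $k_u$ *breached*.

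Let $\mathcal E$ be the family of sets $T$ satisfied by some exploring query. For $T\in\mathcal E$, define $x_T$ and $D_T$ in the same way, from the list of exploring queries that satisfy $T$. For $i\in A$, put
$$E_i=\#\{u:i\in D_u\}+\nu\{T\in\mathcal E:i\in D_T\},\qquad Z_i=\sum_u(x_u)_i-\sum_{T\in\mathcal E}\nu(T)(x_T)_i.$$
Thus $E_i$ measures how much variable $i$ has been tested. A labeling and a transcript are *regular* if at most $3q$ terms are seen, $\nu(\mathcal E)\le q$, and $|Z_i|\le\ell\sqrt q$ for all $i\in A$.

**Lemma 14.** W.o.p. no guard fires at any live query, so the oracle's answers determine $f$ on all queries. W.o.p. the execution is always regular. W.o.p., before batch $0$, every $D_u$ is empty and $\sum_iE_i=o(1)$.

*Proof.* The queries in batch $t$ are independent of how the unrevealed control variables are split among blocks $t,\dots,r$, even given all levels and signs. For $t'>t$, the difference $g_{t'}(y)-g_t(y)$ is then a sum of independent centered variables bounded by the $\theta_i$. W.o.p. it is at most $\eta$. So guard $t'$ does not fire unless guard $t$ does. Planted points have density $\nu[x]/\mu$ and were covered in the proof of Lemma 13.

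Given $\pi$ and the past, an exploring query $y$ finds a Poisson number of new terms. The mean is the increase in $\nu(\mathcal E)$, which is at most $\nu[y]\le1$. So $Z_i$ is a sum of uniform signs from the planted points, plus a martingale whose increments are signed centered Poisson variables. Chernoff bounds give regularity.

Finally, for two planted points $z,z'$, both $\mathbb E\nu[z,z']$ and the probability that $z'$ satisfies the term planted with $z$ are at most $\prod_i(1-\theta_i/3)\le\xi$. ∎

Under $\mathcal D_{\rm no}$, a transcript $\tau$ whose revealed blocks agree with $\pi$ has probability
$$\Pr[\tau\mid\pi]=c(\tau)\,e^{-\nu(\mathcal E)}\prod_u\nu(\mathcal C_u)\,\psi_u.\tag{6}$$
Here $\mathcal C_u$ is the family of sets that are satisfied by all of $P_u$, and by none of the points known to falsify $u$. The factor $\psi_u$ is $\mathbf 1[k_u\in A]/(2n)$ for a breached term, and $\frac12(1-|A\cap D_u|/n)$ otherwise. The factor $c(\tau)$ does not depend on $\pi$. It collects the Poisson factorials and a factor $2^{-n}/\mu$ for each planted term.

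### 6.5 Few terms are breached

We work under $\mathcal D_{\rm no}$. Let $K_t$ be the set of action variables that, at the start of some batch $t'\le t$, were breached or had $E_i>1/\vartheta_{t'}$. In batch $t$, call a set $U$ *wide* if $|U\cap(A\setminus K_t)|\ge\ell^3/\vartheta_t$.

The next lemma says that the algorithm cannot flip many little-tested action variables without also flipping many variables of level $t$.

**Lemma 15.** Let a set $U$ and a point $x$ be determined by the transcript $\tau$ before batch $t$. With probability $1-n^{-\omega(1)}$, if $(\pi,\tau)$ is regular and $U$ is wide, then $U$ contains at least $\ell/\vartheta_t$ variables of level $t$ with $a_i=x_i$.

*Proof.* Fix $\tau$, write $\theta=\vartheta_t$, and let $\pi$ be a labeling for which the implication fails. Choose $\ell$ variables $Y\subseteq U\cap(A\setminus K_t)$. Form $\pi'$ by making them control variables of level $t$ and block $r$, with $a_i=x_i$. Block $r$ has not been revealed, so $\pi'$ agrees with the revealed blocks. We compare (6) for $\pi'$ and $\pi$, using primes for quantities under $\pi'$.

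No variable of $Y$ is breached, so no $\psi_u$ decreases.

We may add to a set in $\mathcal C_u$ any variables $i\in Y$ that equal $a_i$ throughout $P_u$. Hence $\nu'(\mathcal C'_u)/\nu(\mathcal C_u)$ is at least a product with a factor $1+\theta$ for each such $i$, and $1-\theta$ for each other $i\in Y$. This gives
$$\ln\frac{\nu'(\mathcal C'_u)}{\nu(\mathcal C_u)}\ge\sum_{i\in Y}\big(\theta a_i(x_u)_i-2\theta\,\mathbf 1[i\in D_u]-\theta^2\big).$$

Every set in $\mathcal E'$ extends some $T\in\mathcal E$. It can include $i\in Y$ only if some exploring query satisfying $T$ has $y_i=a_i$. Expanding the corresponding product gives
$$\nu'(\mathcal E')-\nu(\mathcal E)\le\sum_{T\in\mathcal E}\nu(T)\Big(\ell^2\theta^2+\sum_{i\in Y}\big(\theta a_i(x_T)_i+2\theta\,\mathbf 1[i\in D_T]\big)\Big).$$

Combining these bounds, and using regularity, (5) and $\theta E_i\le1$,
$$\ln\frac{\Pr[\tau\mid\pi']}{\Pr[\tau\mid\pi]}\ge\sum_{i\in Y}(\theta a_iZ_i-2\theta E_i)-O(q\ell^2\theta^2)\ge-3\ell.$$
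Also $\Pr[\pi']/\Pr[\pi]=\big(3/(2(r+1)^2)\big)^\ell\ge\ell^{-\ell}$.

Each failing $\pi$ has at least $\binom{\ell^3/\theta}{\ell}$ choices of $Y$. Each $\pi'$ arises from at most $\binom{2\ell/\theta}{\ell}$ pairs $(\pi,Y)$, because $Y$ lies among its level-$t$ variables in $U$ with $a_i=x_i$. By double counting, the failing labelings have conditional probability at most $(e^3\ell)^\ell(4/\ell^2)^\ell=n^{-\omega(1)}$. ∎

**Lemma 16.** W.o.p., after each batch $t$ we have $\sum_{i\in A\setminus K_t}E_i\le q\ell^4/\vartheta_t$.

*Proof.* Apply Lemma 15 to $U=x\triangle y$ for every pair of queries made through batch $t$. If this set is wide and $x$ is live, then
$$\nu[x,y]\le\nu[x](1-\vartheta_t)^{\ell/\vartheta_t}\le e^{-\ell}.\tag{7}$$
The unseen terms form a Poisson process of intensity at most $\nu$. So w.o.p. no term first seen in batch $t$ is satisfied by such a pair.

Next apply the lemma to $x_u$ and $U=(x_u\triangle y)\setminus D_u$, for each earlier seen term $u$ and each $y$ in batch $t$. Here $D_u$ is taken before the batch. By (6), given $\pi$ and $\tau$, the term $u$ has law proportional to $\nu$ on $\mathcal C_u$. This is a product measure conditioned on an increasing event, namely that certain points falsify the term. The product measure includes each $i\notin D_u$ with $a_i=(x_u)_i$ with probability $2\theta_i/(1+\theta_i)\ge\theta_i$. Being satisfied by $y$ is a decreasing event. By Harris's inequality, it has probability at most $e^{-\ell}$ when $U$ is wide.

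Each query joins at most two nonempty lists $P_u$. So w.o.p. batch $t$ adds at most $2q\ell^3/\vartheta_t$ to $\sum_u|D_u\cap(A\setminus K_t)|$.

By (7), the second summand in the definition of $E_i$, summed over $A\setminus K_t$, is at most
$$\sum_{y\text{ exploring}}\ \sum_{T\text{ satisfied by }y}\nu(T)\,\big|(x_T\triangle y)\cap(A\setminus K_t)\big|\le q\ell^3/\vartheta_t+q^2ne^{-\ell}.$$
The sets $K_t$ increase and the weights $\vartheta_t$ decrease. Summing over at most $r+1$ batches proves the lemma. ∎

**Lemma 17.** With probability $1-o(1)$, at most $n/Q$ terms are breached, and their tag variables are distinct.

*Proof.* Say that a *trial* occurs whenever an action variable $k$ enters $D_u$ for an unbreached term $u$. Examine the trials one at a time. Given $\pi$, the terms and the past, $k_u$ is uniform over at least $n-|A|$ remaining possibilities. So a trial causes a breach with probability at most $2/n$. W.o.p. the first $2n^2/(Q\ell)$ trials cause at most $n/Q$ breaches.

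We show by induction that $|K_t|\le2t\sigma$. Lemma 14 gives $K_0=\emptyset$. Regularity gives $E_i\le4q$. By Lemma 16 and (5), the number of trials through batch $t$ is at most
$$\sum_{i\in A}E_i\le4q|K_t|+q\ell^7\sigma\le2n^2/(Q\ell).$$
So at most $n/Q\le\sigma$ variables are breached. For $t<r$, Lemma 16 also shows that at most $q\ell^4\vartheta_{t+1}/\vartheta_t\le\sigma$ variables outside $K_t$ have $E_i>1/\vartheta_{t+1}$. This completes the induction and bounds the number of breaches.

At most $3qn/Q$ trials involve a variable that is already breached. The probability that one of them succeeds is at most $6q/Q+o(1)=o(1)$. ∎

### 6.6 The two-sided bound

Fix $\pi$ with $|A|\le n/3$, and a regular final transcript satisfying Lemma 17. Let $B$ be the set of breached variables. Under $\mathcal D_{\rm yes}$, given the signs $(a_k)_{k\in A}$, only the factors $\psi_u$ in (6) change.

For a breached term with observed sign $s_u$, the factor is multiplied by $2\cdot\mathbf 1[a_{k_u}=s_u]$. For an unbreached term it is multiplied by $1+Y_u$, where
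$$Y_u=\pm\frac{\sum_{k\in A\setminus D_u}a_k(x_u)_k}{n-|A\cap D_u|}$$
and the sign is given by the observed output. Note that $|Y_u|\le1/3$.

The breached variables are distinct. So the ratio of the yes and no probabilities is $\mathbb E\prod_u(1+Y_u)$, where the signs on $B$ are fixed to their observed values and the others are uniform. We have $|\mathbb EY_u|\le2|B|/n\le2/Q$ and $\mathbb EY_u^2=O(1/n)$. By Jensen's inequality, the ratio is at least
$$\exp\Big(\sum_u\mathbb E[Y_u-Y_u^2]\Big)\ge e^{-O(q/Q)}=1-o(1).$$
Such pairs $(\pi,\tau)$ have probability $1-o(1)$ under $\mathcal D_{\rm no}$. Hence the two transcript distributions have total variation distance $o(1)$.

### 6.7 The one-sided bounds

Run a one-sided $(r+1)$-round tester on $\mathcal D_{\rm no}$, with the same budget $q$. Stop when it submits its last batch. By Lemma 17, the set $B$ of breached variables has size at most $n/Q$, and each belongs to a single breached term. For a non-adaptive tester, take $r=0$ in the construction and $q=n/\ell^2$ instead. Only the planted points have then been processed, and the last part of the proof of Lemma 14 gives $B=\emptyset$.

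Condition on $\pi$, the terms and the transcript. All queries, including those of the last batch, are now fixed. For each term $u$, seen or not, let $P_u^*$ be the set of queries at which no guard fires and $u$ is the only satisfied term. These sets are disjoint.

Join two points of $P_u^*$ if they differ on fewer than $\ell$ variables of $A\setminus B$. Let $F_u$ be the set of variables of $A\setminus B$ on which some joined pair differs. A spanning forest shows that $|F_u|\le\ell|P_u^*|$. So, except with probability $2q(|B|+\ell)/n=o(1)$, every unbreached term with $P_u^*\ne\emptyset$ has $k_u\notin B\cup F_u$.

Extend $a$ to $A$ by using the observed signs on $B$ and uniform signs elsewhere. Write $x\preceq y$ if $y_i=a_i$ for all $i\in x\triangle y$. Suppose two queries have $x\preceq y$, $f(x)=1$ and $f(y)=0$. Guards and terms are monotone in this order, so both points lie in one set $P_u^*$. They differ at $k_u$, and $a_{k_u}=-s_u$. Thus $u$ is unbreached, and the pair is not joined. For a pair that is not joined, $x\preceq y$ has probability at most $2^{-\ell}$. By a union bound, some choice of $a$ leaves no such pair.

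For this choice, let $g$ be the indicator of the upward closure of the satisfying queries, together with all points that satisfy a term of constant output $1$. Then $g$ is unate and agrees with $f$ on every sample and query. It contains the sets $X_{k,1}$ for $k\notin A$, and it is contained in the union of the guards and terms. So it satisfies the promise, by the proof of Lemma 13. The same execution can occur on $g$, so a one-sided tester must accept.

This completes the proof of Proposition 12, and with it the proof of Theorem 2. ∎
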